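# A Short Proof of the Greedy Theorem for Cumulative Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *cumulative problem*, one chooses an ordered independent set of $n$ items from a finite subset system, and pays $a_k$ times the cost of the item in position $k$, where $a_1\ge \dots\ge a_n>0$. Fischetti, Laporte and Martello showed that the greedy algorithm minimizes the total payment on all instances precisely when the system is a matroid. We give a proof from the axioms, in which optimality follows from a single induction: the origin of the cost scale is moved, and the items of non-negative cost are deleted from a competing solution. The proof needs no interchange argument, no summation by parts, and no earlier theorem on the greedy algorithm. Ties may be broken arbitrarily.

**Keywords:** Cumulative Matroids, Greedy Algorithm, Rearrangement Inequality.

---

This note concerns the ***cumulative problem*** of Fischetti, Laporte and Martello (1991, 1993). We are given a finite set $E$ of items, a real cost $c_j$ for each $j\in E$, and multipliers $a_1\ge\dots\ge a_n>0$, with $n\le |E|$. Certain subsets of $E$ are declared independent. The task is to find a sequence $B=(b_1,\dots,b_n)$ of distinct items, forming an independent set, for which

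$$z(B)=\sum_{k} a_k\,c_{b_k} \tag{1}$$

is smallest. The model arises in lower bounds for the *Delivery Man Problem*, where an arc traversed early in a tour delays more customers than one traversed late.

For equal multipliers, the work of Rado (1957), Gale (1968) and Edmonds (1971) identifies matroids as the subset systems on which the greedy algorithm is always optimal. Fischetti, Laporte and Martello (1991, Theorem 1) extended this characterization to (1). Their proof rests on two separate facts. The first is that a given set is best listed by non-decreasing cost. This is the *rearrangement inequality* (Hardy, Littlewood and Pólya, 1934), which they obtain by an interchange argument. The second, which they quote, is *Gale's theorem*: in a matroid, the $k$th greedy item costs no more than the $k$th cheapest item of any independent $n$-set. Related extensions of the classical theory have been studied by Vince (2000) for Coxeter matroids, and by Turner, Ehrgott and Hamacher (2013) for more general objective functions.

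Our purpose is to show that neither fact is needed. One application of the matroid axiom, followed by an inspection of signs, reduces the comparison of two sequences to that of two shorter ones. Section 1 fixes the terminology, and Section 2 contains the whole proof. Section 3 compares it with earlier arguments and identifies the borrowed ideas. Section 4 concludes.

## 1. Cumulative Problems and the Greedy Algorithm

A *subset system* $(E,\mathcal F)$ consists of a finite set $E$ and a non-empty family $\mathcal F$ of *independent* subsets of $E$, such that subsets of independent sets are independent. It is a *matroid* if, whenever $I,J\in\mathcal F$ and $|I|=|J|+1$, some $b\in I\setminus J$ satisfies $J\cup\{b\}\in\mathcal F$.

A sequence of distinct items is *feasible* if its items form an independent set. We use the same symbol for a sequence and for its set of items. Formula (1) defines $z$ for every sequence of length at most $n$, the empty sequence having value 0.

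The solutions of the cumulative problem are the feasible sequences of length exactly $n$. (Fischetti, Laporte and Martello write such a solution as the vector $x$ with $x_{b_k}=a_k$ and all other entries zero. Its cost $\sum_j c_jx_j$ is then $z(B)$.) In terms of sequences, their algorithm is as follows.

> **procedure** C_GREEDY:
>
> 1. let $G$ be the empty sequence;
> 2. **for each** $j\in E$, by non-decreasing cost, with ties broken arbitrarily, **do**
>    **if** $|G|<n$ **and** $G\cup\{j\}\in\mathcal F$ **then** append $j$ to $G$;
> 3. **if** $|G|=n$ **then return** $G$ **else** report infeasibility.

The procedure *solves* an instance if it returns an optimal solution or correctly reports that there is no solution.

## 2. The Greedy Theorem

**Theorem 1** (Fischetti, Laporte and Martello). *A subset system $(E,\mathcal F)$ is a matroid if and only if C_GREEDY solves the cumulative problem for every choice of the real costs $(c_j: j\in E)$, of $n\le|E|$, and of the multipliers $a_1\ge\dots\ge a_n>0$.*

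**Proof.** Suppose first that the matroid axiom fails for a pair $I,J$. Take $n=|I|$ and unit multipliers. Give cost 0 to the items of $J$, cost 1 to those of $I\setminus J$, and cost $n+1$ to all others. The procedure accepts the $n-1$ items of $J$ and rejects those of $I\setminus J$. It therefore reports infeasibility or pays $n+1$, although $I$ yields a solution of value at most $n$.

Now let $(E,\mathcal F)$ be a matroid. Let $e_1,e_2,\dots$ be the items successively accepted in a run of the procedure, and put $G_k=(e_1,\dots,e_k)$. We prove the following by induction on $k=0,\dots,n$, the case $k=n$ being the required result:

> *If $B$ is a feasible sequence of length $k$, then $G_k$ exists and $z(B)\ge z(G_k)$.*

Each of these assertions compares sequences of equal length, so none is affected by adding a constant to all costs while keeping the scanning order.

The case $k=0$ is trivial. For $k\ge1$, the induction hypothesis, applied to $B$ without its last item, shows that $G_{k-1}$ exists. By the matroid axiom, some $b\in B\setminus G_{k-1}$ satisfies $G_{k-1}\cup\{b\}\in\mathcal F$. When $G_{k-1}$ has just been formed, $b$ is still unscanned, since at any earlier stage it would have been accepted. Hence a $k$th item is accepted, at the latest when $b$ is reached, and

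$$c_{e_1}\le\dots\le c_{e_k}\le c_b. \tag{2}$$

Shift all costs so that $c_b=0$. Delete from $B$ every item of non-negative cost, keeping the others in their order. Since $b$ is deleted, this leaves a feasible sequence $B^-$ of some length $m<k$. Then

$$z(B)\ \ge\ z(B^-)\ \ge\ z(G_m)\ \ge\ z(G_k). \tag{3}$$

The first inequality holds because the deleted terms are non-negative, while each surviving item has negative cost and can only move toward the front, where multipliers are at least as large. The second is the induction hypothesis. The third holds because, by (2), the items $e_{m+1},\dots,e_k$ have non-positive costs. □

The first part of the proof uses only non-negative costs, so the equivalence also holds when costs are required to be non-negative.

**Example**

Let items $p,q,r,s,t$ have costs $1,2,4,5,9$, and call a set independent unless it contains both $p$ and $q$. For $n=3$ and multipliers $(3,2,1)$, the procedure returns $G_3=(p,r,s)$, of value 16. Consider the competitor $B=(t,r,q)$, of value 37. The item of $B$ that extends $G_2=(p,r)$ is $b=t$. Subtracting 9 from all costs lowers both values by 54 and gives $B^-=(r,q)$. Chain (3) reads

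$$-17\ \ge\ -29\ \ge\ -34\ \ge\ -38.$$

Observe that $B^-$ is still not in order of cost. The proof never needs to sort it. □

## 3. Comparison with Earlier Proofs

### 3.1 Steps That Are Avoided

We know of three other routes to the optimality of C_GREEDY on a matroid. Each first establishes an intermediate family of inequalities, and then needs a second argument to convert them into an inequality for (1).

1) *Termwise comparison.* The proof of Fischetti, Laporte and Martello assumes distinct costs, sorts the items of an optimal solution, and compares them one by one with the greedy items through Gale's theorem. An interchange argument shows that the multipliers are assigned in the sorted order. The assumption on the costs can be dropped, but a self-contained version must still prove both Gale's theorem and the rearrangement inequality.

2) *Summation by parts over the multipliers.* One first proves that each $G_k$ is a cheapest independent $k$-set. This is the classical greedy theorem (see, e.g., Schrijver, 2003, Section 40.1) applied to a truncation of the matroid. One then writes (1) as a combination of prefix costs with coefficients $a_k-a_{k+1}$, where $a_{n+1}=0$. This decomposition underlies the linear program in the Appendix of Fischetti, Laporte and Martello (1991).

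3) *Summation by parts over the costs.* One first shows that no solution places a total multiplier larger than $a_1+\dots+a_{\min\{n,r(H)\}}$ on a set $H$, where $r$ is the rank function, and that the greedy solution attains this bound on every initial segment of the scan. These inequalities are then combined, with differences of consecutive costs as coefficients. This is the method of Edmonds (1970, 1971), specialized to (1).

The proof in Section 2 has no such intermediate stage. Its induction hypothesis is the optimality assertion itself, and the only calculation is the shift of the costs. It involves no choice of an optimal solution, no reordering of a competitor, no rank function, and no differences of consecutive multipliers or costs.

### 3.2 Classical Results as Consequences

The tools used in routes 1 and 2 now follow from Theorem 1. Unit multipliers give the classical greedy theorem for independent sets of prescribed size. Taking all subsets to be independent and $n=|E|$ gives the rearrangement inequality for positive multipliers.

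To obtain Gale's theorem, fix $k$ and replace each cost by 0 if it is below $c_{e_k}$, and by 1 otherwise. The scanning order remains valid, and $G_n$ has at most $k-1$ items of new cost 0. By Theorem 1 with unit multipliers, the same is true of every independent $n$-set. The $k$th smallest original cost in such a set is therefore at least $c_{e_k}$.

### 3.3 Sources of the Ideas

The counterexample for non-matroids is the standard one, used also by Fischetti, Laporte and Martello. We have only replaced their infinite cost by $n+1$. The augmentation leading to (2) is the usual step in proofs of Gale's theorem (see, e.g., Lawler, 1976).

Invariance under a common shift was noted by Fischetti, Laporte and Martello, who use it to make the costs non-negative. Subtracting weights so that an item becomes worthless, discarding the items that bring no gain, and recursing is the pattern of the *local ratio* technique (Bar-Yehuda and Even, 1985; Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber, 2001).

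What this note contributes is the choice of the augmenting item as origin of the cost scale, and the resulting chain (3). We are not aware of an earlier appearance of this argument.

## 4. Conclusion

We have proved the greedy characterization of cumulative matroids in its original generality, starting from the definition of a matroid. Once the augmenting item is given cost zero, deleting items of non-negative cost cannot hurt a competitor, and appending the remaining greedy items cannot hurt the greedy sequence. These two observations settle the choice of the items and the choice of their order in the same induction.

## REFERENCES

Bar-Noy, A., R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. 2001. A Unified Approach to Approximating Resource Allocation and Scheduling. *Journal of the ACM* 48, 1069–1090.

Bar-Yehuda, R. and S. Even. 1985. A Local-Ratio Theorem for Approximating the Weighted Vertex Cover Problem. *Annals of Discrete Mathematics* 25, 27–46.

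Edmonds, J. 1970. Submodular Functions, Matroids and Certain Polyhedra. In R. Guy *et al.*, eds., *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Edmonds, J. 1971. Matroids and the Greedy Algorithm. *Mathematical Programming* 1, 127–136.

Fischetti, M., G. Laporte and S. Martello. 1991. The Delivery Man Problem and Cumulative Matroids. Publication 741, Centre de recherche sur les transports, Université de Montréal.

Fischetti, M., G. Laporte and S. Martello. 1993. The Delivery Man Problem and Cumulative Matroids. *Operations Research* 41, 1055–1064.

Gale, D. 1968. Optimal Assignments in an Ordered Set: An Application of Matroid Theory. *Journal of Combinatorial Theory* 4, 176–180.

Hardy, G.H., J.E. Littlewood and G. Pólya. 1934. *Inequalities*. Cambridge University Press, Cambridge.

Lawler, E.L. 1976. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, New York.

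Rado, R. 1957. Note on Independence Functions. *Proceedings of the London Mathematical Society* (3) 7, 300–320.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

Turner, L., M. Ehrgott and H.W. Hamacher. 2013. On the Generality of the Greedy Algorithm for Solving Matroid Base Problems. Report in Wirtschaftsmathematik 147, Technische Universität Kaiserslautern.

Vince, A. 2000. The Greedy Algorithm and Coxeter Matroids. *Journal of Algebraic Combinatorics* 11, 155–178.
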